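\documentclass[10pt,journal,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\x}{\mathbf{x}}
\newcommand{\xh}{\hat{\mathbf{x}}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\tg}{\tilde{g}}
\newcommand{\Regd}{\mathrm{Reg}_{\mathrm{d}}}
\newcommand{\Regs}{\mathrm{Reg}_{\mathrm{s}}}
\newcommand{\Vio}{\mathrm{Vio}_{\mathrm{h}}}
\allowdisplaybreaks

\begin{document}

\title{\huge A Drift-Free Proof of the Regret and Violation Bounds for
Over-the-Air Federated Learning with Delayed Information}
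\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit COMUDO, the algorithm of Wang, Liu, Liang, and Dong for online
federated learning over a noisy fading channel with delayed loss and channel
information. Its dynamic regret, static regret, and hard constraint violation
were bounded through a joint loss and penalty inequality, two-sided bounds on a
virtual queue, and a Lyapunov drift. We derive all three bounds from two
applications of the Pythagorean inequality for Euclidean projection. Each local
update is a projected gradient step, so the classical regret argument applies.
The violation is bounded one round at a time, by comparing the update with the
global model clipped to the admissible box. Under the same assumptions, the
resulting bounds are sharper, and the path length and accumulated noise terms
disappear from the violation bound. Like the original proof, ours concerns the
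exact solution of the per-round problem. We show that the closed form printed for
this solution omits a case, without which the regret bounds are false.
\end{abstract}

\section{Introduction}

In over-the-air (OTA) federated learning (FL), devices transmit their model
updates simultaneously, and the wireless channel adds them up. The power needed
for an update depends on the channel at the time of transmission, which a device
does not know while computing that update. With streaming data, it does not know
the current loss function either.

Wang, Liu, Liang, and Dong \cite{COMUDO} proposed Constrained Over-the-air Model
Updating with Delayed infOrmation (COMUDO) for this setting. Their main result
\cite[Theorems~1--3]{COMUDO} consists of explicit bounds on its dynamic regret,
static regret, and hard constraint violation. After tuning, these are
$\bigO(T^{\frac{1+\max\{\mu,\omega\}}{2}})$, $\bigO(T^{\frac{1+\omega}{2}})$,
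and $\bigO(T^\nu)$ over $T$ rounds, where $\mu$, $\omega$, and $\nu$ are the
growth exponents of the benchmark path length, the accumulated noise, and the
constraint variation.

The proof in \cite{COMUDO} has three ingredients: 1)~an induction that bounds a
virtual queue from above; 2)~a per-round inequality that contains both the loss
gap and the queue-weighted violation; and 3)~a Lyapunov drift estimate that
extracts the violation from that inequality. The second ingredient compares each
update with the regret benchmark, which may lie far from the current model. The
distance has to be telescoped away, so the whole regret calculation reappears in
the violation bound.

However, any point of zero penalty can serve in that comparison. We use the
nearest one, which is the current global model clipped to the admissible box.
Nothing is then left to telescope. This paper contributes the following:

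\begin{itemize}
\item We bound the violation of each device in each round by a single comparison
of objective values (Theorem~\ref{thm:vio}). None of the three ingredients above
is needed, and the only property of the queue that we use is the floor written
into its definition. The resulting bound keeps three of the nine terms in
\cite[Theorem~3]{COMUDO}.

\item With the violation treated separately, the regret analysis need not carry
the penalty. We recognize the local update as a projection and apply the argument
of Zinkevich \cite{Zinkevich}, which covers the dynamic and static regret at once
(Theorem~\ref{thm:reg}).

\item We correct the closed-form update in \cite{COMUDO} and show by example that
a correction is necessary (Section~\ref{sec:closed}). The two proofs do not
depend on this part.
\end{itemize}

\section{Related Work}

\subsection{Virtual Queues for Hard Constraints}

Yuan and Lamperski \cite{Yuan} studied online convex optimization (OCO) in which
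slack in one round cannot offset violation in another. Guo, Liu, Wei, and Ying
\cite{RECOO} combined a rectified penalty with a queue that is bounded from below.
The idea of dividing by this lower bound to pass from penalty to violation is
theirs, and we use it. Wang, Yan, and Liu \cite{COLDQ} analyzed a doubly-bounded
queue by a Lyapunov drift in the centralized setting, and \cite{COMUDO} did so for
OTA FL.

These analyses all obtain the violation from an inequality that also contains the
loss gap to the benchmark. Applying the idea of \cite{RECOO} to
\cite[Lemma~3]{COMUDO} would remove the drift, but would retain that lemma, its
telescoping sums, and the path length and noise terms. In contrast, our choice of
comparison point removes these as well. It relies on the shape of the power
constraint, so it does not replace \cite{RECOO}, \cite{COLDQ} for general convex
constraints. We know of no other published proof of the bounds in \cite{COMUDO}.

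\subsection{Projection and Penalty Methods}

Our regret calculation is that of \cite{Zinkevich}, with an average over devices
and an additive noise. The reduction to it is Everett's observation \cite{Everett}
that a penalized minimizer also solves the problem constrained at its own penalty
level. Comparing a penalized minimizer with a feasible point is likewise classical
\cite{Zangwill}. Leith and Iosifidis \cite{Leith} used such a comparison in OCO,
with a Slater point common to all rounds and a sufficiently large penalty weight.
We need neither condition. More recently, Zhang and Mo \cite{ZhangMo} made a
virtual queue redundant by projecting onto a constraint set that is revealed
before each decision. Here the constraint is revealed afterwards, and the
penalized problem of \cite{COMUDO} is left unchanged.

\section{System Model and Known Bounds}

\subsection{OTA FL with Delays}

We follow the model and notation of \cite{COMUDO}. There are $N$ devices and $T$
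rounds. Local models lie in the box $\X=[-x_{\mathrm{UB}},x_{\mathrm{UB}}]^d$,
whose Euclidean diameter is $R$. Initially $\xh_0=\mathbf{0}$ and
$\xh_1,\x_1^n\in\X$. In round $t\ge2$, device $n$ selects $\x_t^n\in\X$ and
transmits $\bb_t^n\circ(\x_t^n-\xh_{t-1})$, where $\bb_t^n\in\mathbb{C}^d$ is its
scaled channel inversion vector and $\circ$ is the entry-wise product. The server
obtains and broadcasts
\begin{align}
\xh_t=\x_t+\bn_t,\qquad
\x_t\triangleq\frac1N\sum_{n=1}^N\x_t^n\in\X,\label{eq:agg}
\end{align}
where the noise satisfies $\|\bn_t\|\le E$. Note that $\xh_t$ can fall outside
$\X$. With $P^n>0$ the power limit of device $n$, let
\begin{align}
g_t^n(\x)&\triangleq\|\bb_t^n\circ(\x-\xh_{t-1})\|^2-P^n,\\
\tg_t^n(\x)&\triangleq\|\bb_t^n\circ(\x-\xh_t)\|^2-P^n.\label{eq:tg}
\end{align}
Thus $g_t^n$ is the excess power in round $t$, and $\tg_t^n$ is the forecast of
$g_{t+1}^n$ based on the channel of round $t$. The constant $G$ bounds every
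$|g_t^n|$ on $\X$. Device $n$ has loss $f_t^n:\mathbb{R}^d\to\mathbb{R}$, and we
write $f_t\triangleq\frac1N\sum_nf_t^n$.

\subsection{Performance Metrics}

Let $\F_t\triangleq\{\x\in\X:\tg_t^n(\x)\le0,\ \forall n\}$. The dynamic benchmark
$\x_t^\circ$ minimizes $f_t$ over $\F_t$, and the static benchmark $\x^\circ$
minimizes $\sum_tf_t$ over $\bigcap_t\F_t$. As in \cite{COMUDO}, they are
understood to exist, although we need $\x^\circ$ only for the static regret. With
$[a]_+\triangleq\max\{a,0\}$, the metrics are
\begin{align*}
\Regd(T)&\triangleq\sum_{t=1}^T\big[f_t(\xh_t)-f_t(\x_t^\circ)\big],\\
\Regs(T)&\triangleq\sum_{t=1}^T\big[f_t(\xh_t)-f_t(\x^\circ)\big],\\
\Vio(T)&\triangleq\frac1N\sum_{t=1}^T\sum_{n=1}^N[g_t^n(\x_t^n)]_+.
\end{align*}

\subsection{The COMUDO Update}

The parameters are $\alpha,\gamma>0$, $\eta\in(0,1)$, and
$V\in(0,\frac{\gamma G}{\eta})$. Device $n$ takes $\x_{t+1}^n$ to be the solution
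of
\begin{align}
\textbf{P}_{t+1}^n:\quad\min_{\x\in\X}\quad
\ell_t^n(\x)+\gamma Q_t^n[\tg_t^n(\x)]_+,\label{eq:P}
\end{align}
where
\begin{align*}
\ell_t^n(\x)\triangleq\langle\nabla f_t^n(\xh_t),\x-\xh_t\rangle
+\frac1{2\alpha}\|\x-\xh_t\|^2.
\end{align*}
The virtual queue starts at $Q_1^n=V$ and evolves as
$Q_t^n=\max\{(1-\eta)Q_{t-1}^n+[\gamma g_t^n(\x_t^n)]_+,V\}$. We use only that
$Q_t^n\ge V$.

\subsection{The Bounds to Be Proved}

\begin{assumption}\label{asm}
Every $f_t^n$ is convex, with $\|\nabla f_t^n(\x)\|\le D$ for all
$\x\in\mathbb{R}^d$.
\end{assumption}

This assumption, made in \cite{COMUDO}, is in force throughout. Define
\begin{align*}
\Pi&\triangleq\sum_{t=2}^T\|\x_t^\circ-\x_{t-1}^\circ\|,\\
\Delta&\triangleq\frac1N\sum_{t=2}^T\sum_{n=1}^N
\big|g_t^n(\x_t^n)-\tg_{t-1}^n(\x_t^n)\big|,\\
S&\triangleq\frac{R^2}{2\alpha}+\frac{\alpha D^2T}{2}
+\frac1{2\alpha}\sum_{t=2}^T\big(4R\|\bn_t\|+\|\bn_t\|^2\big).
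\end{align*}
In this notation, Theorems~1--3 of \cite{COMUDO} read
\begin{align}
\Regd(T)&\le\frac{R\Pi}{\alpha}+S+D(R+E),\label{eq:old1}\\
\Regs(T)&\le S+D(R+E),\label{eq:old2}\\
\Vio(T)&\le G+\frac{\gamma G}{\eta V}\Delta+\frac{2\gamma G^2T}{V}\notag\\
&\quad+\frac1{\gamma V}\Big(\frac{R\Pi}{\alpha}+S+D(R+E)T\Big).\label{eq:old3}
\end{align}

\section{Performance Bounds via Projection}

We need one standard fact. If $\p$ is the point of a convex set $\K$ nearest to
$\y$, then
\begin{align}
\|\y-\p\|^2+\|\p-\bu\|^2\le\|\y-\bu\|^2,\quad\forall\bu\in\K.\label{eq:pyth}
\end{align}
Indeed, the right side minus the left side is $2\langle\y-\p,\p-\bu\rangle$. This
is the derivative of $\|\y-\p-s(\bu-\p)\|^2$ at $s=0$, which is non-negative
because $s=0$ is a minimizer over $[0,1]$.

\subsection{Bounding the Dynamic and Static Regret}

The first theorem applies to any feasible comparator sequence.

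\begin{theorem}\label{thm:reg}
For any $\bu_t\in\F_t$, $t=1,\dots,T$, COMUDO satisfies
\begin{align}
&\sum_{t=1}^T\big[f_t(\xh_t)-f_t(\bu_t)\big]
\le\frac{R^2}{2\alpha}+\frac{\alpha D^2T}{2}\notag\\
&\quad+\frac1{2\alpha}\sum_{t=2}^T
\big(2R\|\bu_t-\bu_{t-1}\|+2R\|\bn_t\|+\|\bn_t\|^2\big).\label{eq:reg}
\end{align}
\end{theorem}

\begin{proof}
Fix $n$ and $t\le T$, using (\ref{eq:P}) to define $\x_{T+1}^n$ as well. The
convex set
\begin{align*}
\K=\big\{\x\in\X:[\tg_t^n(\x)]_+\le[\tg_t^n(\x_{t+1}^n)]_+\big\}
\end{align*}
contains $\bu_t$. The update $\x_{t+1}^n$ minimizes $\ell_t^n$ over $\K$, since a
point of $\K$ with smaller $\ell_t^n$ would do better in (\ref{eq:P}). Up to an
additive constant, $\ell_t^n(\x)$ equals $\frac1{2\alpha}\|\x-\y\|^2$ with
$\y=\xh_t-\alpha\nabla f_t^n(\xh_t)$. Hence $\x_{t+1}^n$ is the point of $\K$
nearest to $\y$. By (\ref{eq:pyth}) and then Assumption~\ref{asm},
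\begin{align*}
&\|\x_{t+1}^n-\bu_t\|^2\le\|\xh_t-\alpha\nabla f_t^n(\xh_t)-\bu_t\|^2\\
&\qquad\le\|\xh_t-\bu_t\|^2-2\alpha\big[f_t^n(\xh_t)-f_t^n(\bu_t)\big]
+\alpha^2D^2.
\end{align*}
Averaging over $n$ and using the convexity of $\|\cdot\|^2$ gives
\begin{align}
&2\alpha\big[f_t(\xh_t)-f_t(\bu_t)\big]\notag\\
&\qquad\le\|\xh_t-\bu_t\|^2-\|\x_{t+1}-\bu_t\|^2+\alpha^2D^2.\label{eq:step}
\end{align}
For $t\ge2$, the points $\x_t,\bu_t,\bu_{t-1}$ lie in $\X$, on which
$\|\x_t-\cdot\|^2$ is $2R$-Lipschitz. So (\ref{eq:agg}) gives
\begin{align*}
\|\xh_t-\bu_t\|^2&\le\|\x_t-\bu_t\|^2+2R\|\bn_t\|+\|\bn_t\|^2,\\
\|\x_t-\bu_t\|^2&\le\|\x_t-\bu_{t-1}\|^2+2R\|\bu_t-\bu_{t-1}\|.
\end{align*}
With these two inequalities, the sum of (\ref{eq:step}) over $t$ telescopes. Its
initial term is $\|\xh_1-\bu_1\|^2\le R^2$, and (\ref{eq:reg}) follows.
\end{proof}

Taking $\bu_t=\x_t^\circ$ proves (\ref{eq:old1}), and taking $\bu_t=\x^\circ$
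proves (\ref{eq:old2}). In both, the term $D(R+E)$ is removed and the coefficient
of $\sum_t\|\bn_t\|$ is halved.

\subsection{Bounding the Violation Round by Round}

The second theorem is independent of the first.

\begin{theorem}\label{thm:vio}
For every $t$ and $n$, COMUDO satisfies
$[\tg_t^n(\x_{t+1}^n)]_+\le\frac{\alpha D^2}{2\gamma V}$. Consequently,
\begin{align}
\Vio(T)\le G+\Delta+\frac{\alpha D^2T}{2\gamma V}.\label{eq:vio}
\end{align}
\end{theorem}

\begin{proof}
Let $\p$ be the point of $\X$ nearest to $\xh_t$. Since $\X$ is a box, $\p$ is
nearest in every coordinate, so (\ref{eq:tg}) gives
$\tg_t^n(\p)\le\tg_t^n(\x_t^\circ)\le0$. Comparing $\x=\x_{t+1}^n$ with $\p$ in
(\ref{eq:P}) and using $Q_t^n\ge V$, we get
\begin{align*}
&\gamma V[\tg_t^n(\x)]_+\le\ell_t^n(\p)-\ell_t^n(\x)\\
&\quad=\langle\nabla f_t^n(\xh_t),\p-\x\rangle
+\frac{\|\p-\xh_t\|^2-\|\x-\xh_t\|^2}{2\alpha}\\
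&\quad\stackrel{(a)}{\le}D\|\p-\x\|-\frac{\|\p-\x\|^2}{2\alpha}
\le\frac{\alpha D^2}{2},
\end{align*}
where $(a)$ uses Assumption~\ref{asm} and (\ref{eq:pyth}) with $\K=\X$. For
(\ref{eq:vio}), round~$1$ contributes at most $G$, and in each later round we
apply $[g_t^n]_+\le[\tg_{t-1}^n]_++|g_t^n-\tg_{t-1}^n|$ at $\x_t^n$.
\end{proof}

Since $\frac{\gamma G}{\eta V}>1$ and $S\ge\frac{\alpha D^2T}{2}$, the bound
(\ref{eq:vio}) implies (\ref{eq:old3}). This completes the proof of
\cite[Theorems~1--3]{COMUDO} for all admissible parameters.

\subsection{Recovering the Sublinear Rates}

As in \cite{COMUDO}, let $\mu,\nu,\omega\in[0,1]$ be such that $\Pi=\bigO(T^\mu)$,
$\Delta=\bigO(T^\nu)$, and both $\sum_t\|\bn_t\|$ and $\sum_t\|\bn_t\|^2$ are
$\bigO(T^\omega)$, and treat $R$, $D$, and $G$ as constants.\footnote{The
constraint variation in \cite{COMUDO} maximizes each summand of $\Delta$ over
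$\X$, so the hypothesis there implies ours.} The next statement contains
\cite[Corollaries~1 and~2]{COMUDO}.

\begin{corollary}
Let $\gamma>\frac1G$, $V=T^{1-\nu}$, and $\alpha=T^{\frac{m-1}{2}}$ with
$m\in[0,1]$. Then $\Vio(T)=\bigO(T^\nu)$, whatever the value of $\eta$. Moreover,
\begin{align*}
\Regd(T)&=\bigO(T^{\frac{1+m}{2}})\quad\text{if }m=\max\{\mu,\omega\},\\
\Regs(T)&=\bigO(T^{\frac{1+m}{2}})\quad\text{if }m=\omega.
\end{align*}
\end{corollary}

\begin{proof}
Since $\alpha\le1$, the last term of (\ref{eq:vio}) is at most $GD^2T^\nu/2$. In
either regret case, (\ref{eq:reg}) is
$\bigO(T^m/\alpha+\alpha T)=\bigO(T^{\frac{1+m}{2}})$.
\end{proof}

\begin{remark}
The constant $G$ enters (\ref{eq:vio}) only through round~$1$. It can be dropped
if $\x_1^n=\mathbf{0}$ for all $n$, since then $g_1^n(\x_1^n)<0$. This is useful
when the transmit scaling grows with $T$ to suppress the noise, because $G$ then
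grows too.
\end{remark}

\section{On the Closed-Form Local Update}\label{sec:closed}

We have taken $\x_{t+1}^n$ to be the exact solution of (\ref{eq:P}), as does the
proof of \cite[Lemma~3]{COMUDO}. Algorithm~1 of \cite{COMUDO} lists a formula for
this solution, but the two do not always agree. We give the correct formula and
show that the theorems must be read as statements about the exact solution.

\subsection{The Missing Case}

For $s\ge0$, the function $\ell_t^n+s\tg_t^n$ is a separable quadratic. Its
minimizer $\x(s)$ over $\X$ is obtained by clipping each entry
\begin{align*}
\xh_t[i]-\frac{\alpha\nabla f_t^n(\xh_t)[i]}{1+2\alpha s|\bb_t^n[i]|^2}
\end{align*}
to $[-x_{\mathrm{UB}},x_{\mathrm{UB}}]$. Write $c=\gamma Q_t^n$. Choose
$s^\star=0$ if $\tg_t^n(\x(0))\le0$, and otherwise $s^\star=c$ if
$\tg_t^n(\x(c))\ge0$. In the remaining case, continuity provides
$s^\star\in(0,c)$ with $\tg_t^n(\x(s^\star))=0$. In all three cases,
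$s^\star\tg_t^n\le c[\tg_t^n]_+$ on $\X$, with equality at $\x(s^\star)$. Hence
$\x(s^\star)$ solves (\ref{eq:P}).

The listed formula has no third case. It returns $\x(c)$ when a power test is
triggered and $\x(0)$ otherwise. The test is printed as
$\tg_t^n(-\alpha\nabla f_t^n(\xh_t))>0$, while its verbal description corresponds
to $\|\bb_t^n\circ\alpha\nabla f_t^n(\xh_t)\|^2>P^n$.

\subsection{A Counterexample for the Two-Case Formula}

Let $d=N=1$, $\X=[-1,1]$, $f_t(x)=x$, $b_t=1$, $P=\frac9{16}$, and $\hat x_1=0$,
with no noise. Thus $R=2$, $D=1$, and $E=0$. Take $\alpha=\gamma=1$, $V=10T$, and
any admissible $\eta$.

While $\hat x_t\in[-\frac1{20},0]$, both versions of the test are triggered, and
the two-case formula moves the model to the left by
$\frac1{1+2Q_t}<\frac1{20T}$. The model therefore stays in this interval for all
$t\le T$. Hence $\F_t=[\hat x_t-\frac34,\hat x_t+\frac34]$, the benchmarks are
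$x_t^\circ=\hat x_t-\frac34$ and $x^\circ=-\frac34$, and $\Pi\le\frac1{20}$. Both
regrets are at least $0.7T$, whereas the right sides of (\ref{eq:old1}) and
(\ref{eq:old2}) are at most $0.5T+4.1$. Both bounds thus fail for the two-case
formula once $T\ge21$.

\section{Conclusions}

We have given a short proof of the performance bounds of COMUDO. The regret bounds
hold because the penalized update is a projection onto a set that contains the
benchmark. The violation bound holds because the clipped global model pays no
penalty, and no admissible model improves on it by more than $\alpha D^2/2$ in the
rest of the objective. Neither argument involves the queue recursion, so
Theorems~\ref{thm:reg} and~\ref{thm:vio} remain valid for any weights
$Q_t^n\ge V$, including the constant weight $V$.

\end{document}
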